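# Exact order of complexity of a large-step predictor-corrector interior point method on the Csizmadia linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Predictor-corrector interior-point algorithm; $P_*(\kappa)$-linear complementarity problems; Wide neighbourhood; Algebraic equivalent transformation; Csizmadia matrix; Lower bounds

**Abstract.** Illés, Rigó and Török tested their large-step predictor-corrector algorithm on a linear complementarity problem with the $n\times n$ Csizmadia matrix, starting from the all-one vectors. They reported 82 iterations for $n=400$ and asked for better complexity results for such problems. We prove that on this problem and from this starting point the algorithm, as stated and in exact arithmetic, takes $\Theta((3/2)^n/n)$ iterations when the neighbourhood and the accuracy are fixed. With their parameters and $n=400$ it takes more than $10^{60}$. Once the first predictor step has reached the boundary of the neighbourhood, the lower bound holds for every fixed smooth transformation function with positive derivative and all nonnegative steplengths that keep the iterates in that neighbourhood. Damping the predictor step by a small constant factor reduces the number of iterations to $\Theta(n)$. No method that stays in a fixed wide neighbourhood and uses these directions with steplengths at most one has a smaller order.

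## 1. Introduction

*Interior-point algorithms* (IPAs) for *linear complementarity problems* (LCPs) with $P_*(\kappa)$-matrices go back to Kojima et al. [1]. Väliaho [2] proved that the matrices which are $P_*(\kappa)$ for some $\kappa\ge0$ are exactly the sufficient ones. The least such $\kappa$ is the *handicap* $\hat\kappa(M)$. For a long time the best bound for halving the duality gap was $O((1+\kappa)\sqrt n)$ iterations, see Miao [3]. Recently Ma, Végh and Vladu [4] obtained $O(n^{9/8}\sqrt{1+\kappa})$.

Potra and Liu [5] gave *predictor-corrector* (PC) IPAs that work in a wide neighbourhood of the central path. Darvay [6] derived new search directions by the *algebraic equivalent transformation* (AET), which applies a function $\varphi$ to the centering equations. Illés, Rigó and Török [7] combined these ideas for $\varphi(u)=\sqrt u$ and proved the bound $O((1+\kappa)n\log((x^0)^Ts^0/\epsilon))$.

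A standard test for such methods uses the Csizmadia matrix. De Klerk and E.-Nagy [8] showed that its handicap is exponential, and the exact value is $2^{2n-8}-1/4$ for $n\ge4$ [9]. Experiments with this matrix appear in [7,10,11]. The iteration counts in [7] grow roughly linearly with $n$. Its authors therefore proposed to look for better complexity results for these problems. They also asked which steplengths and parameters lead to polynomial complexity.

The known results do not determine these iteration counts. For the Csizmadia matrix the bound of [4] is still of order $n^{9/8}2^n$. A diagonal rescaling makes the matrix positive semidefinite, see E.-Nagy and Végh [12], but it changes the central path. The first step from the all-one vectors is known to be exponentially short, see E.-Nagy and Varga [11], but one short step does not imply many iterations. The lower bounds of Todd and Ye [13] and of Allamigeon et al. [14] concern specially constructed linear programs.

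We analyse the test problem of [7] itself, with the starting point used there. For a fixed neighbourhood and a fixed accuracy we prove the following.

1. Both algorithms of [7] take $\Theta((3/2)^n/n)$ iterations (Corollary 4.2 and Theorem 5.3).
2. After a maximal first predictor step, no fixed admissible AET function and no choice of nonnegative steplengths within the neighbourhood avoids this lower bound (Theorem 4.1).
3. Whatever the first step is, methods that use these directions in the neighbourhood with steplengths at most one need $\Omega(n)$ steps (Theorem 6.1).
4. The order $n$ is attained if the predictor step is limited to a small fixed fraction of the step to the boundary of the orthant (Theorem 6.2).

The damping rule in the last statement is classical, see [15]. What is new is its exponential effect on this problem. All results refer to exact arithmetic.

Section 2 recalls the algorithms, and Section 3 describes the Newton directions of the test problem. Sections 4 and 5 prove the exponential lower and upper bounds. Section 6 proves the two linear bounds, and Section 7 lists open questions.

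Products, quotients, functions and inequalities of vectors are understood componentwise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. A superscript $+$ marks a value after a step. The positive constants $c,C$ may change from line to line. Throughout, $r=3/2$.

## 2. Search directions and predictor-corrector algorithms

The LCP asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$. Let $\mathcal F^+=\{(x,s)>0: s=Mx+q\}$. For a point of $\mathcal F^+$ put $v=\sqrt{xs}$ and $\mu=x^Ts/n$. For $\tau\in(0,1)$ the *wide neighbourhood* is
$$\mathcal D(\tau)=\{(x,s)\in\mathcal F^+ : xs\ge\tau\mu e\}.$$
The neighbourhood $\mathcal D_\varphi(\beta)$ of [7] with $\varphi(u)=\sqrt u$ equals $\mathcal D(\beta^2)$.

The direction *generated by* $b\in\mathbb R^n$ is the solution of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-2vb. \tag{2.1}$$
A step of length $\theta$ along it is the full step generated by $\theta b$. Define $g$ by
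$$\frac{\Delta x}{x}=-\frac bv-g,\qquad \frac{\Delta s}{s}=-\frac bv+g. \tag{2.2}$$
Then $x(\theta)=x+\theta\Delta x$ and $s(\theta)=s+\theta\Delta s$ satisfy
$$x(\theta)s(\theta)=(v-\theta b)^2-\theta^2v^2g^2,\qquad \frac{x(\theta)}x+\frac{s(\theta)}s=\frac{2(v-\theta b)}v. \tag{2.3}$$
In particular, $v-\theta b>0$ whenever the new point is positive. We write $\mu(\theta)=x(\theta)^Ts(\theta)/n$, and $\theta_F$ for the steplength at which the ray reaches the boundary of the orthant.

The *predictor direction* is generated by $b=v$. The *corrector direction* of the AET function $\varphi$, given in [7, (4.2)], is generated by
$$b=\sqrt\mu\,\chi\!\left(\frac v{\sqrt\mu}\right),\qquad \chi(u)=\frac{\varphi(u^2)-\varphi(1)}{2u\,\varphi'(u^2)}.$$

**Definition 2.1.** The function $\varphi$ is *admissible* for $\mathcal D(\tau)$ if it is twice continuously differentiable and $\varphi'>0$ on $[\tau,\infty)$. In this case we put
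$$L=\max_{\sqrt\tau\le u\le2}|\chi'(u)|,\qquad K=L\sup_{1<u\le2}\frac{u-1}{\chi(u)}.$$

Since $\chi(1)=0$ and $\chi'(1)=1$, we have $1\le K<\infty$. The functions $u$ and $\sqrt u$ are always admissible, and $u-\sqrt u$ is admissible for $\tau>1/4$. For the square root, $b=v-\sqrt\mu\,e$ and $K=L=1$.

The algorithms of [7] use $\beta\in(0,1)$ and
$$\gamma=\frac{1-\beta}{5((1+4\kappa)n+1)}.$$
An iteration starts in $\mathcal D(\beta^2)$ and has two parts.

* **Predictor step.** Follow the predictor direction up to the steplength $\theta_p$ at which the ray leaves $\mathcal D((1-\gamma)^2\beta^2)$.
* **Corrector step.** If the new point is not in $\mathcal D(\beta^2)$, compute the square-root corrector direction there. Take a steplength $\theta_c$ that minimizes $\mu(\theta)$ over $\mathcal S=\{\theta\ge0:(x(\theta),s(\theta))\in\mathcal D(\beta^2)\}$.

The method stops when $x^Ts<\epsilon$, or when a line search reaches a point with zero gap. We assume $0<\epsilon\le1$.

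*Algorithm 1* uses a fixed $\kappa\ge\hat\kappa(M)$. For such $\kappa$ and $n\ge2$, the set $\mathcal S$ is nonempty at every point of $\mathcal D((1-\gamma)^2\beta^2)$ [7, proof of Theorem 5.1]. *Algorithm 2* starts with $\kappa=1$. If $\mathcal S=\emptyset$, it rejects the iteration, returns to the point where that iteration began, and doubles $\kappa$.

## 3. The Csizmadia problem

Unless stated otherwise, from now on $n\ge4$ and
$$M=\begin{pmatrix}1&0&\cdots&0\\-1&1&\cdots&0\\ \vdots&\ddots&\ddots&\vdots\\-1&\cdots&-1&1\end{pmatrix},\qquad q=e-Me,\qquad x^0=s^0=e. \tag{3.1}$$
This is the test problem of [7, Section 7]. Its solution is $x=0$, $s=q$. The equation $s=Mx+q$ reads
$$s_i=x_i+y_i,\qquad\text{where } y_i=\sum_{j<i}(1-x_j)\ \text{ for }1\le i\le n+1.$$
For a direction we put $\Delta y_i=-\sum_{j<i}\Delta x_j$. For a point of $\mathcal F^+$ let
$$z=x+s,\qquad p=\frac xz,\qquad h=\frac{2v}z,\qquad t=1-x_1=1-v_1=y_2.$$
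Then $0<h\le e$, $h_1=1$ and $z_i^2=y_i^2+4v_i^2$. Define the linear, order preserving map $T:\mathbb R^n\to\mathbb R^{n+1}$ by
$$(Ta)_1=0,\qquad (Ta)_{i+1}=(1+p_i)(Ta)_i+a_i,$$
and put $G=Te$.

**Lemma 3.1.** The direction generated by $b$ satisfies
$$y=T(e-hv),\qquad \Delta y=T(hb),\qquad g_i=\frac{\Delta y_i+y_ib_i/v_i}{z_i}.$$
For the predictor direction, $\Delta y\ge0$, $y+\Delta y=G$ and $g_i=G_i/z_i$.

**Proof.** We have $x_i=h_iv_i-p_iy_i$ and $y_{i+1}=y_i+1-x_i$, which gives the first formula. Substituting $\Delta s_i=\Delta x_i+\Delta y_i$ into (2.1) gives
$$\Delta x_i=-h_ib_i-p_i\Delta y_i,\qquad \Delta s_i=-h_ib_i+(1-p_i)\Delta y_i, \tag{3.2}$$
and hence the second. The third follows from (2.2) and $\Delta y_i=\Delta s_i-\Delta x_i$. For the last statement take $b=v$. □

The next lemma does not require $x$ or $s$ to be positive.

**Lemma 3.2.** Let $s=Mx+q$ and $xs\le m^2e$, where $0\le m\le1$. Then $y\ge0$, $y_2\ge1-m$ and
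$$y_{i+1}\ge y_i+\frac{y_i}{2+y_i}\qquad(1\le i\le n).$$

**Proof.** From $x_1^2\le m^2$ we get $y_2\ge1-m$. If $y_i\ge0$, then $x_i(x_i+y_i)\le1$ implies $x_i\le 2/(y_i+\sqrt{y_i^2+4})\le2/(2+y_i)$. The claim follows by induction from $y_1=0$. □

We call a point of $\mathcal F^+$ *ordered* if $v_i\le v_1\le1$ for all $i$. At an ordered point $y$ is nonnegative and nondecreasing, so $x\le v$. Moreover $e-hv\ge te$. Therefore
$$tG\le y,\qquad 1-v_i^2\le2(1-x_i). \tag{3.3}$$

**Lemma 3.3.** Consider an ordered point. Let $0\le b_1\le\ell$ and $|b_i-b_1|\le\ell(v_1-v_i)$ for all $i$. Then
$$|\Delta y-b_1G|\le\ell y.$$
If also $\ell\le1$ and the full step ends in $\mathcal F^+$, then the new point is ordered and $t^+=t+b_1$.

**Proof.** We have $|h_ib_i-b_1|\le h_i\ell(1-v_i)+(1-h_i)\ell=\ell(1-h_iv_i)$. Applying $T$ proves the first claim. If $\ell\le1$, then (2.3) gives $v_i^+\le v_i-b_i\le v_1-b_1=v_1^+$. □

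In particular, predictor steps and square-root corrector steps of length at most one preserve orderedness.

**Lemma 3.4.** Let $(x^1,s^1)$ be the point at which the predictor ray from $(e,e)$ leaves $\mathcal D(\tau)$. This point is ordered and satisfies
$$\sqrt{1-\tau}\;r^{1-n}\le t<r^{1-n},\qquad y_i\le2tr^{i-1},\qquad v_n^2=\tau\mu,\qquad \mu\le1-\frac{1-\tau}n.$$

**Proof.** At $(e,e)$ we have $G_i=2(r^{i-1}-1)$, $g_i=r^{i-1}-1$ and $\theta_F=r^{1-n}$. Along the ray, $t=\theta$, $y=\theta G$ and $v_i^2=(1-\theta)^2-\theta^2g_i^2$. The smallest product is the last one. It vanishes at $\theta_F$, while the first one does not. Thus at the exit point $\theta<\theta_F$ and $v_n^2=\tau\mu\le\tau(1-\theta)^2$. This gives $\theta(1+g_n)\ge\sqrt{1-\tau}$ and $n\mu\le n-1+\tau$. □

## 4. Exponential lower bound

Near the point of Lemma 3.4, all the directions under consideration decrease $x_n$ and increase $s_n$. A move of size $\rho$ lowers $x_ns_n$ by a term of order $\rho^2$, while the first-order gain is only of order $nr^{-n}\rho$. On the boundary of the neighbourhood there is no slack to absorb the loss. The following theorem makes this precise.

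**Theorem 4.1.** Let $n\ge100$ and $\tau\in(0,1)$, and let $\varphi$ be admissible for $\mathcal D(\tau)$. Let $(x^1,s^1)$ be the point of Lemma 3.4. Suppose that each $(x^{k+1},s^{k+1})$ lies in $\mathcal D(\tau)$ and is obtained by adding to $(x^k,s^k)$ a nonnegative combination of the predictor and corrector directions at that point. Then
$$(x^k)^Ts^k\ge n-7\quad\text{for all }k\le N+1,\qquad\text{where } N=\frac{\tau(1-\tau)^2}{2\cdot10^5\,K}\cdot\frac{r^n}n.$$

**Proof.** Put $\Lambda=3Kn/(1-\tau)$ and $\delta=\Lambda r^{8-n}$. Then
$$N\delta\le\frac{\tau(1-\tau)}{2400}. \tag{4.1}$$
Let $f=v_n^2-\tau\mu$. Call a point of $\mathcal D(\tau)$ *trapped* if it is ordered, $f\le\delta$, and $y_i\le3r^{i-n}$ for $i\le n$. The first point is trapped, with $f=0$ and $y_i\le2r^{i-n}$. By (3.3), a trapped point satisfies
$$n\mu\ge n-1-2y_n\ge n-7,$$
so $\mu\ge0.93$. It suffices to show that all points with $k\le N+1$ are trapped. We may assume $N\ge1$, and then $\delta\le\tau(1-\tau)/2400$.

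Consider one step from a trapped point. Let $b$ generate it, with the steplengths included in $b$.

*The right-hand side.* We have
$$n(v_1^2-\mu)\ge v_1^2-v_n^2\ge(1-\tau)\mu-\delta\ge0.9(1-\tau),$$
hence $v_1-\sqrt\mu\ge K/\Lambda$. All components of $v/\sqrt\mu$ lie in $[\sqrt\tau,2]$. Thus the vector $b'$ generating the corrector direction satisfies
$$|b_i'-b_1'|\le L(v_1-v_i),\qquad b_1'\ge\frac LK(v_1-\sqrt\mu)\ge\frac L\Lambda.$$
Also $v_1\ge1/\Lambda$. Consequently both $b'$ and $v$ satisfy the conditions
$$b_1\ge0,\qquad |b_i-b_1|\le\Lambda b_1(v_1-v_i),$$
and so does their nonnegative combination $b$. Hence Lemma 3.3 applies with $\ell=\Lambda b_1$, and $|b_i|\le2\ell$.

*The change of $y$.* Put $\sigma_i=y_i/z_i\in[0,1]$. The identity
$$z_iy_{i+1}-y_i=2x_i(1-x_i)+x_iy_i+y_i^2$$
shows that $\sigma_i\le y_{i+1}$. Therefore $\sum_{i<n}\sigma_i\le\sum_{j\ge0}\min\{1,3r^{-j}\}<6$. By convexity,
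$$1+p_i=r(1-\sigma_i/3)\ge r^{1-\sigma_i}.$$
It follows that $G_n\ge r^{n-i-6}G_i$ for $i\le n$. Since $G_2=1$, we get $G_n\ge r^{n-8}$. With $\rho=b_1G_n$ we obtain
$$\ell\le\delta\rho,\qquad b_1G_i\le\rho\min\{1,r^{i-n+6}\}\quad(i\le n). \tag{4.2}$$
As $r^6+3\delta<12$, Lemma 3.3 gives
$$y_i^+\le y_i+12\rho\,r^{i-n}\qquad(i\le n). \tag{4.3}$$

*The change of $f$.* Let $d=vg$. By Lemmas 3.1 and 3.3,
$$\left|d_i-b_1G_i\frac{v_i}{z_i}\right|\le3\ell\sigma_i.$$
We have $v_i/z_i\le1/2$ and $\sum_{i\le n}\sigma_i^2\le7$, and the squares of the minima in (4.2) sum to at most $7.8$. Furthermore, $v_n^2\ge0.93\tau$ and $z_n^2\le13$. Thus
$$\|d\|\le\Big(\tfrac12\sqrt{7.8}+3\sqrt7\,\delta\Big)\rho\le\sqrt2\,\rho,\qquad d_n\ge\Big(\sqrt{0.93\tau/13}-3\delta\Big)\rho\ge\frac{\sqrt\tau}4\rho.$$
Since $|(v_i-b_i)^2-v_i^2|\le4\ell+4\ell^2$, formula (2.3) and $n\ge100$ yield
$$f^+-f\le8\ell+8\ell^2-d_n^2+\frac\tau n\|d\|^2\le8\delta\rho-\frac\tau{25}\rho^2. \tag{4.4}$$

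*Summation.* Suppose that the first $k\le N$ points are trapped. Let $R$ be the sum of the values $\rho$ of the $k$ steps taken from them. By (4.4) and the Cauchy–Schwarz inequality, point $k+1$ satisfies
$$0\le f\le8\delta R-\frac{\tau R^2}{25k}.$$
Hence $R\le200\delta k/\tau\le1/12$ by (4.1). So $f\le\delta$ at point $k+1$, and (4.3) gives $y_i\le3r^{i-n}$ there. The last step has $\ell\le\delta R\le1$, so the point is also ordered. This completes the induction. □

**Corollary 4.2.** For $n\ge100$ and $\beta\in(0,1)$, Algorithms 1 and 2 need more than
$$\frac{\beta^2(1-\beta^2)^2}{5\cdot10^5}\cdot\frac{(3/2)^n}{n}$$
iterations on (3.1).

**Proof.** Discard the rejected iterations. Let $\tau=(1-\gamma)^2\beta^2$, with the value of $\gamma$ used in the first accepted iteration. Then $0.99\beta^2\le\tau\le\beta^2$. As $\gamma$ never increases, all later predictor and corrector points lie in $\mathcal D(\tau)$. An iteration has at most two steps, so Theorem 4.1 with $K=1$ gives the claim. □

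With $\varphi(u)=u$, the same argument gives an $\Omega(r^n/n)$ bound for the first-order method of Potra and Liu [5] in a fixed neighbourhood.

Table 1 compares Corollary 4.2 with the published experiments.

**Table 1.** Algorithm 2 on (3.1) with $\beta=0.1$ and $\epsilon=10^{-5}$.

| $n$ | Iterations reported in [7] | Lower bound in exact arithmetic |
|---|---|---|
| 100 | 24 | $7\cdot10^{7}$ |
| 200 | 43 | $10^{25}$ |
| 300 | 63 | $4\cdot10^{42}$ |
| 400 | 82 | $10^{60}$ |

The implementation in [7] computes $\theta_c$ approximately. This alone cannot explain the difference, because Theorem 4.1 allows every nonnegative steplength that stays in the neighbourhood. The runs must depart from the stated algorithm in another way, for example through rounding or by accepting points outside the neighbourhood. We have not examined the code.

## 5. Matching upper bound

In this section $\varphi$ is the square root, constants may depend on $\beta$, and $n$ is sufficiently large. We begin with steplength estimates that hold for every sufficient matrix.

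**Lemma 5.1.** Let $0<\gamma\le(1-\beta)/2$ and $H\ge1$.

(i) If the predictor direction at a point of $\mathcal D(\beta^2)$ has $\|g\|_\infty\le H$, then $\sqrt\gamma/(2H)\le\theta_p\le1$. Moreover $\mu(\theta)\le(1-\theta)^2\mu$.

(ii) Consider the corrector direction at a point of $\mathcal D((1-\gamma)^2\beta^2)\setminus\mathcal D(\beta^2)$. If $\mathcal S\ne\emptyset$, then $\mu(\theta_c)\le\mu$.

(iii) If at such a point $\|g\|_\infty\le H$ and $\gamma\le(1-\beta)^2/(16H^2)$, then $\mathcal S\neq\emptyset$ and
$$\theta_c\ge\theta_*:=\frac{1-\beta}{8H^2},\qquad \mu(\theta_c)\le\Big(1-\frac{(1-\beta)^2\theta_*}{2n}\Big)\mu.$$

**Proof.** (i) The bound on $\mu(\theta)$ and $\theta_p\le1$ follow from (2.3). For $\theta\le\sqrt\gamma/(2H)$ we have $\theta|g_i|\le\sqrt\gamma(1-\theta)$. So the new point is positive, and its products are at least $(1-\gamma)(1-\theta)^2v_i^2\ge(1-\gamma)\beta^2\mu(\theta)$.

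(ii) Put $m=\sqrt\mu$, so that $b=v-me$ and $2v^Tb=\|b\|^2$. By (2.3),
$$n\mu(\theta)=n\mu-\theta(1-\theta)\|b\|^2-\theta^2\|vg\|^2. \tag{5.1}$$
Thus $\mu(\theta)\le\mu$ on $[0,1]$. It suffices to show that $1/2\in\mathcal S$ whenever $\mathcal S$ contains some $\theta>1$.

Positivity at $1/2$ follows from convexity. Let $F_i=x_i(\cdot)s_i(\cdot)-\beta^2\mu(\cdot)$ and $\lambda=1/(2\theta)<1/2$. As $F_i$ is quadratic,
$$F_i(\tfrac12)=(1-\lambda)\Big[(1+\lambda)F_i(0)+\tfrac12F_i'(0)\Big]+\lambda^2F_i(\theta).$$
We have $F_i'(0)\ge2v_i(m-v_i)$ and $v_i\ge(1-\gamma)\beta m$. Hence the bracket is at least
$$\lambda(v_i^2-\beta^2m^2)+v_im-\beta^2m^2\ge\beta m^2(1-\beta-2\gamma)\ge0.$$

(iii) Let $\nu=(1-\beta)\theta_*$ and $\tilde v=v-\theta_*b$. Then $\gamma\le\nu/2=4\theta_*^2H^2$ and
$$\tilde v_i\ge v_i/2,\qquad \tilde v_i\ge\beta m(1+\nu-\gamma)\ge\beta m(1+\nu/2).$$
By (2.2) and (2.3), the point at $\theta_*$ is positive and its products are at least
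$$\tilde v_i^2(1-\nu/2)\ge\beta^2\mu(1+\nu)(1-\nu/2)\ge\beta^2\mu(\theta_*).$$
So $\theta_*\in\mathcal S$. Since the starting point is outside $\mathcal D(\beta^2)$, we have $\|b\|^2\ge(1-\beta)^2\mu$. Both inequalities now follow from (5.1), which is strictly decreasing on $[0,1/2]$. □

The rule for $\theta_c$ allows steps longer than one, and these may destroy orderedness. We therefore need a second invariant. Put $J=\lceil n/10\rceil$, and call a point *separated* if $y_i\ge J/4$ for $2J\le i\le n$.

**Lemma 5.2.** (i) An ordered point with $t\ge n^{-2}$ is separated.

(ii) Consider a predictor or corrector step of length $\theta\ge0$ between two points of $\mathcal F^+$, starting at a point with $\sqrt\mu\le1-n^{-2}$. If $\theta>1$, or if the starting point is separated, then the new point is separated.

**Proof.** Apply Lemma 3.2 with $m\le1-n^{-2}$. Starting from $y_2\ge n^{-2}$, the sequence $y_i$ grows by a factor of at least $5/4$ until it reaches $2$. Afterwards it grows by at least $1/2$ per index. Hence
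$$y_i\ge J/4\qquad\text{for } i\ge J. \tag{5.2}$$
This proves (i).

In (ii) we have $b=v-me$ with $m\in\{0,\sqrt\mu\}$. By (2.3), the full step leads to a point $(\hat x,\hat s)$, not necessarily positive, with $\hat x\hat s\le m^2e$. So $\hat y$ satisfies (5.2). For $\theta\le1$ the claim follows from $y^+=(1-\theta)y+\theta\hat y$.

Let $\theta>1$. Then the step is a corrector step, and $(\hat x,\hat s)>0$ by convexity. For $i\ge J$, (2.3) gives
$$J/4\le\hat y_i<\hat s_i<2ms_i/v_i\le2v_i/x_i.$$
Put $\tilde v=v-\theta b>0$. Using (2.3) again, $x_i^+<2\tilde v_ix_i/v_i\le16\tilde v_i/J$. Since $(v+me)^Tb=0$,
$$m\,e^T\tilde v\le(v+me)^T\tilde v=(v+me)^Tv\le2nm^2.$$
Therefore $\sum_{i\ge J}x_i^+\le32n/J\le320$. Finally $y_J^+>-x_J^+$, so $y_i^+\ge i-J-640\ge J/4$ for $i\ge2J$. □

**Theorem 5.3.** For fixed $\beta\in(0,1)$, Algorithms 1 and 2 stop on (3.1) after
$$O\Big(\frac{(3/2)^n}n+1.4^n\log\frac1\epsilon\Big)$$
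iterations as $n\to\infty$. For fixed $\beta$ and $\epsilon$, the number of iterations is $\Theta((3/2)^n/n)$.

**Proof.** Since $\hat\kappa(M)<4^n$, at most $2n$ iterations are rejected, and we discard them. Every predictor step that does not stop the algorithm ends outside $\mathcal D(\beta^2)$, so it is followed by a corrector step. By Lemma 5.1, $\mu$ never increases. By Lemma 3.4, all points after $(e,e)$ therefore satisfy
$$1-\sqrt\mu\ge c/n\ge2n^{-2}. \tag{5.3}$$
Every direction is generated by $b=v-me$ with $m\in\{0,\sqrt\mu\}$, and $|b_i|/v_i\le2/\beta$.

*First phase.* Call an iteration *early* if it and all preceding iterations have $\theta_c\le1$ and end with $t\le n^{-2}$. The points of early iterations are ordered. At such a point with $t>0$ we have $y+\Delta y=T(e-mh)\ge0$ and $hb\le b_1e$. Hence, by (3.3),
$$-y\le\Delta y\le b_1G\le\frac{b_1}t\,y.$$
Since $t^+=t+\theta b_1$, the ratios $y_i/t$ do not increase. So the bound $y_i\le2tr^{i-1}$ of Lemma 3.4 persists. As $t+b_1=1-m$, Lemma 3.1 also gives
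$$\|g\|_\infty\le\frac3\beta\cdot\frac{1-m}t. \tag{5.4}$$
Put $\zeta=tr^n$, which is at least $c$ by Lemma 3.4. By (3.3), $1-v_i^2\le2y_{i+1}\le4tr^i$, and therefore
$$1-\sqrt\mu\le\frac1n\sum_{i=1}^n\min\{1,4tr^i\}\le\frac1n\sum_{i=1}^n(4tr^i)^{1/4}\le\frac{C\zeta^{1/4}}n.$$

Consider an early iteration other than the first, and let $t,\zeta$ refer to its starting point. By (5.4), its predictor direction has $\|g\|_\infty\le C/t$. Its corrector direction has
$$\|g\|_\infty\le H:=\frac{C\zeta^{1/4}}{nt},$$
because this expression decreases when $t$ increases. Here $H\ge1$, since the right-hand side of (5.4) is at least one.

If $\gamma\le(1-\beta)^2/(16H^2)$, then the corrector step increases $t$ by $\theta_cb_1\ge c/(nH^2)$, by Lemma 5.1(iii) and (5.3). Otherwise Lemma 5.1(i) shows that the predictor step increases $t$ by at least $ct/H$. In both cases the iteration increases $\zeta$ by at least
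$$c\,n\,r^{-n}\zeta^{3/2}.$$
Thus at most $1+CZ^{-1/2}r^n/n$ early iterations start with $\zeta\in[Z,2Z)$. Summing over the $O(n)$ dyadic intervals between $c$ and $r^n$ gives $O(r^n/n)$ early iterations.

*Second phase.* By Lemma 5.2, the first iteration that is not early ends at a separated point, and all later points are separated. At such a point $p_i\le v_i^2/s_i^2\le16v_i^2/J^2$ for $i\ge2J$. So $\sum_{i\ge2J}p_i\le16n/J^2\le1$, and
$$G_i\le n\prod_{j}(1+p_j)\le3n\,4^J.$$
We also have $|\Delta y_i|\le\|b\|_\infty G_i\le\sqrt{n\mu}\,G_i$ and $z_i\ge2v_i\ge\beta\sqrt\mu$. Hence both directions satisfy $\|g\|_\infty\le H':=Cn^{3/2}4^{n/10}$.

The same two cases of Lemma 5.1 show that each iteration multiplies $\mu$ by at most $1-c/(nH'^2)$. This phase therefore has $O(n^44^{n/5}\log(n/\epsilon))$ iterations. Since $4^{1/5}<1.4$, the upper bound follows. Corollary 4.2 gives the matching lower bound. □

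## 6. The best order attainable with other steplengths

In this section the constants $c,C$ are absolute.

### 6.1. Linear lower bound

The next theorem assumes no neighbourhood. It requires only that coordinates with nearly equal products receive nearly equal right-hand sides.

**Theorem 6.1.** Let $\ell\ge0$. Consider a sequence of points of $\mathcal F^+$ for (3.1) that starts at $(e,e)$, each step being the full step generated by some vector $b$. Suppose that at every point with $\mu\ge1/3$,
$$|b_i-b_1|\le\ell\,|v_i-v_1|\qquad\text{whenever } v_1,v_i\in[0.9,1.1]. \tag{6.1}$$
Then $\mu\ge1/3$ after each of the first $cn/\log(2+\ell)$ steps.

**Proof.** By decreasing $c$ we may assume that $n$ is large. Let $\lambda=5/4$. Say that a point has *depth* $j$ if $|y_i|\le\lambda^{i-j}/40$ for all $i\le j+1$. The starting point has depth $n$.

Consider a point of depth $j\ge n/2$. We have $x_i=1+y_i-y_{i+1}$ and $s_i=1+2y_i-y_{i+1}$. So for $i\le j$ the numbers $x_i,s_i,v_i$ differ from $1$ by at most $0.1\lambda^{i-j}$. It follows that $\mu>1/3$, and for $i\le j$,
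$$0.45\le p_i\le0.55,\qquad |b_i-b_1|\le0.2\,\ell\lambda^{i-j}.$$
By (3.2), positivity of $x_j^+$ and $s_j^+$ implies $|\Delta y_j|\le C(1+\ell+|b_1|)$.

Now solve the recursion for $\Delta y$ backwards. With $\pi_{i,l}=\prod_{i\le a<l}(1+p_a)^{-1}\le1.45^{\,i-l}$, we get
$$\Delta y_i=\pi_{i,j}\Delta y_j-\sum_{l=i}^{j-1}\pi_{i,l+1}h_lb_l.$$
Let $A_i=\sum_{l=i}^{j-1}\pi_{i,l+1}h_l$. Then $0\le A_i\le3$ and $A_1\ge2/3$. Since $\lambda<1.45$,
$$|\Delta y_i+A_ib_1|\le C(1+\ell+|b_1|)\lambda^{i-j}\qquad(i\le j).$$
Take $i=1$, where $\Delta y_1=0$. As $j$ is large, we obtain $|b_1|\le C(1+\ell)\lambda^{-j}$. Substituting back gives $|y_i^+|\le C(1+\ell)\lambda^{i-j}$ for $i\le j$.

So a step lowers the depth by at most $D=\lceil C\log(2+\ell)\rceil$. The points reached in the first $n/(2D)$ steps have depth at least $n/2$, and hence $\mu>1/3$. □

For an admissible $\varphi$, condition (6.1) holds in $\mathcal D(\tau)$ with $\ell=1+L$ for every combination of the predictor and corrector directions with coefficients in $[0,1]$. Indeed, the relevant values of $v_i/\sqrt\mu$ lie in $[\sqrt\tau,2]$. For fixed $\varphi$ and $\tau$, all such methods therefore need $\Omega(n)$ steps. This remains true if $\varphi$ changes from step to step, provided $L$ stays bounded.

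### 6.2. Damped predictor step

Fix $\eta\in(0,1/4]$. The *damped* Algorithms 1 and 2 use the predictor steplength $\min\{\theta_p,\eta\theta_F\}$ and are otherwise unchanged.

**Theorem 6.2.** There is an absolute constant $c_0\in(0,1/4]$ with the following property. Fix $\beta\in(0,1)$, $\epsilon\in(0,1]$ and $0<\eta\le c_0(1-\beta)$. For all sufficiently large $n$, the damped algorithms make no corrector step on (3.1) and stop after at most
$$2+\frac{\log\big(r^n\eta^{-1}\sqrt{n/\epsilon}\,\big)}{\log(1+\eta/2)}$$
iterations. Their number of iterations is $\Theta(n)$.

**Proof.** Consider any sequence of predictor steps from $(e,e)$ with lengths $0\le\theta\le\eta\theta_F$, each starting at a point with $x^Ts\ge\epsilon$. We first show that all its points lie in $\mathcal D(\beta^2)$.

The points are ordered, and every step has $g\ge0$ and $\theta(1+g_i)\le\eta$. Since $x_1^+=(1-\theta)x_1$,
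$$\sum_{\text{steps}}\theta x_1\le1. \tag{6.2}$$
Let $\omega$ be the product of the factors $1-2\theta$ over the steps taken so far. By (2.3), a step multiplies $v_i^2/\omega$ by
$$1+\frac{\theta^2(1-g_i^2)}{1-2\theta}. \tag{6.3}$$

*Upper bound on $\mu/\omega$.* For $i\ge2$ we have $g_i\ge y_i/z_i$ and $z_i\ge t$. Thus
$$1-g_i^2\le h_i^2\le h_i\le\min\{1,2x_1/t\}\le3x_1.$$
By (6.2) and (6.3), $v_i^2/\omega\le\exp(6\eta)$. For $i=1$ the factor (6.3) is at most $1+\theta/2\le(1-\theta)^{-1/2}$. Hence $v_1^2/\omega\le x_1^{-1/2}$, that is, $\omega\ge x_1^{5/2}$. Since $x^Ts\le nx_1^2$, all points have $x_1\ge\frac34\sqrt{\epsilon/n}$. For large $n$ we conclude that
$$\mu/\omega\le\exp(6\eta)+\eta. \tag{6.4}$$

*Increments of $y$.* Let $\alpha_i=\theta\Delta y_i\ge0$ and $\xi_i=\alpha_i/z_i\le\eta$. We claim that
$$\alpha_i\le32\eta\sqrt{1+y_i}. \tag{6.5}$$
If $y_i\le3$, then $z_i<4$ and $\alpha_i\le4\eta$. Otherwise let $j$ be the first index with $y_j\ge2$. Then $y_j<3$, so $j<i$ and $\alpha_j\le4\eta$. For $l\ge j$, Lemma 3.2 gives $y_l\ge2+(l-j)/2$. Also $p_l\le y_l^{-2}$ and $h_lv_l\le2/y_l$. Therefore
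$$\prod_{l\ge j}(1+p_l)\le\exp(4/3)<4,\qquad \sum_{l=j}^{i-1}h_lv_l\le4\log\frac{i-j+3}3\le4\log y_i.$$
The recursion for $\Delta y$ now gives $\alpha_i\le16\eta(1+\log y_i)$, which proves (6.5).

*Lower bound on $v_i^2/\omega$.* Suppose inductively that $v_i^2\ge\omega/2$ at all previous points. Since $\theta g_i\le\theta+\xi_i$, we have $\theta^2(g_i^2-1)\le\xi_i^2+2\theta\xi_i$.

If a step starts with $t\ge1/2$, then $\Delta y=G-y\le(x_1/t)y$ by (3.3). So $\xi_i\le2\theta x_1$ and $\xi_i^2+2\theta\xi_i\le6\eta\theta x_1$.

If it starts with $t<1/2$, then $2\theta\xi_i\le4\eta\theta x_1$. Moreover $v_i^2\ge x_1^{5/2}/2\ge1/12$, so $z_i^2\ge y_i^2+1/3\ge(1+y_i)^2/4$. By (6.5), which also gives $\alpha_i\le8(1+y_i)$,
$$\xi_i^2\le\frac{128\,\eta\,\alpha_i}{(1+y_i)^{3/2}}\le C\eta\int_{y_i}^{y_i+\alpha_i}\frac{du}{(1+u)^{3/2}}.$$
The intervals of integration of successive steps do not overlap. Together with (6.2), this shows that the sum of $\xi_i^2+2\theta\xi_i$ over all steps is at most $C\eta$. By (6.3), the current point satisfies $v_i^2/\omega\ge1-C\eta$. For small $c_0$ this is at least $1/2$, which closes the induction.

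With (6.4) we get $v_i^2/\mu\ge1-C\eta\ge\beta^2$ if $c_0$ is small enough. The last step was allowed to be shorter than $\eta\theta_F$, so the whole segment up to $\eta\theta_F$ lies in $\mathcal D(\beta^2)$. Hence the damped algorithms always take $\theta=\eta\theta_F$ and never call the corrector.

*Number of iterations.* After the first step $t=\eta r^{1-n}$. In later steps (3.3) gives $g_i\le1/t$, so $\theta\ge\eta t/2$ and
$$\frac{t^+}{x_1^+}=\frac t{x_1}\Big(1+\frac{\theta}{t(1-\theta)}\Big)\ge\Big(1+\frac\eta2\Big)\frac t{x_1}.$$
Once $t/x_1>\sqrt{n/\epsilon}$, we have $x^Ts\le nx_1^2<\epsilon$. This proves the upper bound. Theorem 6.1 with $\ell=1$ gives the lower bound. □

**Remark 6.3.** For fixed $\beta$ and $\eta$, the damped Algorithm 1 keeps the complexity bound of [7] on every $P_*(\kappa)$-LCP. By [7, Lemma 4.2], the predictor direction satisfies
$$n\mu-\|vg\|^2=\Delta x^T\Delta s\ge-4\kappa n\mu.$$
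So $\|g\|_\infty\le H=\sqrt{(1+4\kappa)n}/\beta$ in $\mathcal D(\beta^2)$. By (2.2) and Lemma 5.1(i), the damped steplength is at least $\min\{\eta,\sqrt\gamma\}/(2H)=\Omega(1/((1+\kappa)n))$. By Lemma 5.1(ii), the corrector does not increase $\mu$.

## 7. Conclusions and further research

We determined the order of the iteration count of the PC IPAs of [7] on their test problem, for fixed parameters and in exact arithmetic. It is $(3/2)^n/n$. In terms of the handicap this is $\hat\kappa^{\,a}/\log\hat\kappa$ with $a=\log_4(3/2)\approx0.292$. Thus no sharper analysis can give a polynomial bound for these algorithms on the Csizmadia problem. As long as the first predictor step is maximal, a different fixed wide neighbourhood, admissible AET function or corrector steplength does not help either. Damping the predictor step gives the order $n$, that is, $\log\hat\kappa$, and this is optimal in the class of Theorem 6.1 for fixed $\ell$.

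Two questions remain open. Theorem 6.2 uses a small damping factor, and we have not determined the largest $\eta$ for which the iteration count stays linear. Our lower bounds also concern only first-order directions. It would be interesting to know how the higher-order predictors of [5] behave on (3.1).

## References

[1] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science, vol. 538, Springer, Berlin, 1991.

[2] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra Appl. 239 (1996) 103–108.

[3] J. Miao, A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem, Math. Program. 69 (1995) 355–368.

[4] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

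[5] F.A. Potra, X. Liu, Predictor-corrector methods for sufficient linear complementarity problems in a wide neighborhood of the central path, Optim. Methods Softw. 20 (1) (2005) 145–168.

[6] Zs. Darvay, New interior point algorithms in linear programming, Adv. Model. Optim. 5 (1) (2003) 51–92.

[7] T. Illés, P.R. Rigó, R. Török, Large-step predictor-corrector interior point method for sufficient linear complementarity problems based on the algebraic equivalent transformation, EURO J. Comput. Optim. 11 (2023) 100072.

[8] E. de Klerk, M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, Math. Program. 129 (2011) 383–402.

[9] M. E.-Nagy, T. Illés, J. Povh, A. Varga, J. Žerovnik, Sufficient matrices: properties, generating and testing, J. Optim. Theory Appl. (2023), doi:10.1007/s10957-023-02280-7.

[10] Zs. Darvay, T. Illés, J. Povh, P.R. Rigó, Feasible corrector-predictor interior-point algorithm for $P_*(\kappa)$-linear complementarity problems based on a new search direction, SIAM J. Optim. 30 (3) (2020) 2628–2658.

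[11] M. E.-Nagy, A. Varga, A new Ai–Zhang type interior point algorithm for sufficient linear complementarity problems, J. Optim. Theory Appl. 202 (2024) 76–107.

[12] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[13] M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996) 233–252.

[14] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (1) (2018) 140–178.

[15] S.J. Wright, Primal-Dual Interior-Point Methods, SIAM, Philadelphia, 1997.
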